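# A Short Proof That Local Search Solves the Capacitated Multinomial Logit Assortment Problem

Claude

*Autonomous unpublished manuscript*

We consider the problem of choosing at most $C$ of $n$ products to maximize expected revenue under the multinomial logit (MNL) model with positive weights. Jagabathula proved that the local search algorithm ADXOpt, started from the empty set, solves this problem exactly even if each product may be removed only $\min\{C,n-C+1\}$ times. That proof counts the crossings of a line with a level in an arrangement of lines. We give a short proof based on one observation: from the empty start, every greedy exchange replaces a product by one of strictly smaller weight. The proof gives the same removal cap and running time, and it does not need the original non-degeneracy assumptions.

*Key words*: assortment optimization, local search, multinomial logit model, cardinality constraint

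## 1. Introduction

A retailer with limited shelf space must decide which products to display. The decision is combinatorial, because the demand for each product depends on what is displayed beside it. A natural approach is to improve the assortment by adding, deleting, or exchanging one product at a time. The ADXOpt algorithm of Jagabathula (n.d.) does this greedily. To keep its running time polynomial, it discards any product that has been removed $b$ times.

The headline result of that paper, its Theorem 7, is that under the MNL model the algorithm reaches a global optimum from the empty set with $b=\min\{C,n-C+1\}$. It is easy to see that an MNL local optimum is global. The difficulty is to show that the algorithm never discards a product that it later needs.

We make the following contributions, all for the MNL model with positive weights and the empty start.

1. We show that every greedy exchange brings in a product of strictly smaller weight than the one it removes. As a result, there are at most $C(n-C)$ exchanges.

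2. We deduce the removal cap by a pigeonhole argument. Picture $C$ places on a shelf and $n-C$ places in a stockroom. With each exchange, one shelf place gets a lighter product and one stockroom place gets a heavier one. No product can therefore return to a place it has left, and this gives both terms in $\min\{C,n-C+1\}$.

3. We obtain Theorem 7 of Jagabathula (n.d.) in full, without its assumptions of distinct weights and distinct crossing points, and for any way of breaking ties.

The proof is self-contained. The approximation guarantees in that paper for other choice models are separate results, which we do not treat.

## 2. Relevant literature

Rusmevichientong et al. (2010) solve the capacitated MNL problem by associating with each product $j$ the line $h_j(z)=v_j(p_j-z)$ and tracking the top $C$ lines as $z$ varies. This linearization of a ratio is classical (Dinkelbach 1967, Megiddo 1979). We use it too, together with the standard optimality test that it provides.

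Farias et al. (2011) analyze an earlier algorithm, GreedyOPT, which uses additions and exchanges. They prove that it is optimal under the MNL model with a cap of $C+1$. Their Proposition 2 observes that, measured by $h_j$ at the new revenue, a greedy step brings in the best candidate and removes the worst. The first half of the proof of our Lemma 2 is a form of this observation.

The closest work is Jagabathula (n.d.), which contains the only earlier proof of the theorem that we know. It introduces the piecewise linear function $f$ traced by the lowest of the top (at most $C$) positive lines. It bounds the crossings of each $h_j$ with $f$ by two injective maps, one for each direction of crossing. It then shows that products leave below $f$ and, by an induction that also tracks which products are available, that the relevant products enter on or above $f$. Our proof needs neither $f$ nor any count of crossings. It compares two products at two moments.

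Our shelf places are analogous to the concave chains used to study levels in line arrangements (Agarwal et al. 1998, Dey 1998), and the sum of slope ranks is a familiar potential in that literature. There, slopes change monotonically because one follows the exact top-$C$ set. The assortments of ADXOpt need not be such sets. What is new here, to our knowledge, is that its exchanges are nevertheless monotone, and that this explains the removal cap.

## 3. Local search algorithm: ADXOpt

Let $N$ be a set of $n$ products and let $1\le C\le n$. Product $j$ has price $p_j$ and weight $v_j>0$, and the no-purchase option has weight $v_0>0$. Under the MNL model, also called the basic attraction model, the revenue from $S\subseteq N$ is

$$R(S)=\frac{\sum_{j\in S}p_jv_j}{v_0+\sum_{j\in S}v_j}.$$

An assortment $S$ is *feasible* if $|S|\le C$ and *full* if $|S|=C$. We seek a feasible assortment of maximum revenue.

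For $i\in S$ and $j\notin S$, there are three operations: the *addition* $S+j$ (allowed only if $S$ is not full), the *deletion* $S-i$, and the *exchange* $S-i+j$. We say that $j$ *enters* and that $i$ is *removed*. An operation is *improving* if it strictly increases the revenue. A *local optimum* is a feasible assortment with no improving operation.

**Greedy step.** If some addition is improving, perform an addition of maximum revenue. Otherwise, if some deletion or exchange is improving, perform one of maximum revenue among all deletions and exchanges. Break ties arbitrarily.

**ADXOpt with cap $b$.** Start from $S^0=\emptyset$, as in Jagabathula (n.d.). Call a product *available* if it has been removed fewer than $b$ times. Repeat the greedy step, considering only operations in which the entering product, if there is one, is available. Stop and return the current assortment when no such operation is improving or when no product is available.

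## 4. Theoretical guarantees for the ADXOpt algorithm

We first study the search without the cap, and then show that the cap does not interfere with it. A *greedy run* is a finite sequence $S^0=\emptyset,S^1,S^2,\dots$ in which step $t$, from $S^{t-1}$ to $S^t$, is a greedy step with no restriction on the entering product. A run need not end at a local optimum. We write $z_t=R(S^t)$, so that $0=z_0<z_1<\cdots$.

Let $h_j(z)=v_j(p_j-z)$. By the definition of $R$, every set $T$ satisfies

$$\sum_{j\in T}h_j(z)=v_0z+\Big(v_0+\sum_{j\in T}v_j\Big)\big(R(T)-z\big).$$

Taking $z=R(S)$ and subtracting the same identity for $S$ gives our only computational tool:

$$R(T)-R(S)\ \text{ has the same sign as }\ \sum_{j\in T\setminus S}h_j(z)-\sum_{i\in S\setminus T}h_i(z),\quad\text{where } z=R(S). \tag{1}$$

### 4.1. Structure of a greedy run

**Lemma 1 (Order of operations).** *A greedy run consists of additions, then exchanges, then deletions, where any phase may be empty. Exchanges occur only at full assortments.*

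The next lemma is the key to the argument.

**Lemma 2 (Exchanges lower the weight).** *If a greedy run exchanges $i$ for an entering product $j$, then $v_j<v_i$.*

The reason is that the search has compared these two products before. At the last step in which $i$ entered or $j$ was removed, it chose to hold $i$ rather than $j$. Since then the revenue has not fallen, and only a lighter product can gain on $i$ as the revenue rises.

**Lemma 3 (Number of entries).** *In a greedy run, each product enters at most $\min\{C,n-C+1\}$ times, and there are at most $C(n-C)$ exchanges.*

### 4.2. Assortment optimization with a cardinality constraint

**Theorem 1 (Optimality of ADXOpt for MNL with a cardinality constraint).** *Consider an MNL model with positive weights, and let $b\ge\min\{C,n-C+1\}$. Started from the empty set, with ties broken arbitrarily, ADXOpt returns a revenue maximizing assortment of size at most $C$. It performs at most $C(n-C)+2C$ operations and $O(n^2C^2)$ revenue evaluations.*

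Taking $b=\min\{C,n-C+1\}$ gives Theorem 7 of Jagabathula (n.d.). Taking $C=n$ covers the unconstrained problem, where $b=1$ suffices and no exchange occurs. All proofs are in the appendix.

## 5. Summary and discussion

**Summary.** Under the MNL model with positive weights, greedy search from the empty set adds products, then trades heavier products for lighter ones, and finally deletes products. This monotonicity accounts for both the removal cap and the running time of ADXOpt.

**Future work.** Lemma 2 uses the empty start to guarantee an earlier comparison between the exchanged products. It would be useful to know the smallest sufficient cap for other starting assortments. We have also not determined whether $\min\{C,n-C+1\}$ is the smallest sufficient cap for the empty start.

## References

P. K. Agarwal, B. Aronov, T. M. Chan, and M. Sharir. On levels in arrangements of lines, segments, planes, and triangles. *Discrete & Computational Geometry*, 19(3):315–331, 1998.

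T. K. Dey. Improved bounds for planar $k$-sets and related problems. *Discrete & Computational Geometry*, 19(3):373–382, 1998.

W. Dinkelbach. On nonlinear fractional programming. *Management Science*, 13(7):492–498, 1967.

V. F. Farias, S. Jagabathula, and D. Shah. Assortment optimization under general choice. arXiv:1108.3596, 2011.

S. Jagabathula. Assortment optimization under general choice. Manuscript, Stern School of Business, New York University, n.d.

N. Megiddo. Combinatorial optimization with rational objective functions. *Mathematics of Operations Research*, 4(4):414–424, 1979.

P. Rusmevichientong, Z.-J. M. Shen, and D. B. Shmoys. Dynamic assortment optimization with a multinomial logit choice model and capacity constraint. *Operations Research*, 58(6):1666–1680, 2010.

## Appendix

### A. Proofs for Section 4.1

*Proof of Lemma 1.* Suppose that step $t$ is an exchange $S^t=S^{t-1}-i+j$ and that $S^{t-1}$ is not full. Additions have priority, so adding $j$ to $S^{t-1}$ was not improving, and (1) gives $h_j(z_{t-1})\le0$. Hence $h_j(z_t)<0$, and (1) gives $R(S^t-j)>z_t$. But $S^t-j=S^{t-1}-i$, so deleting $i$ would have been better than the exchange. This contradiction shows that exchanges occur only at full assortments.

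Next, an addition cannot immediately follow a deletion. The two steps together would form an exchange that is better than the chosen deletion.

A deletion leaves an assortment that is not full, so only a deletion can follow it. An exchange leaves a full assortment, so an addition cannot follow it. This gives the stated order. □

*Proof of Lemma 2.* Let the exchange be $S^{t+1}=S^t-i+j$. Let $s\le t$ be the last step at which $i$ entered or $j$ was removed. Such a step exists because $i\in S^t$ and $S^0=\emptyset$. By the choice of $s$, we have $i\in S^s$ and $j\notin S^s$.

The set $S^s-i+j$ is what step $s$ would have produced had it brought in $j$ instead of $i$, or removed $i$ instead of $j$. If step $s$ both brought in $i$ and removed $j$, this set is $S^{s-1}$. Otherwise it arises from $S^{s-1}$ by an operation of the same type as step $s$. In either case, the greedy rule gives $R(S^s-i+j)\le z_s$. On the other hand, $R(S^t-i+j)>z_t$. Applying (1) to both inequalities,

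$$h_j(z_s)-h_i(z_s)\ \le\ 0\ <\ h_j(z_t)-h_i(z_t).$$

The right side minus the left side equals $(v_i-v_j)(z_t-z_s)$. Since $z_t\ge z_s$, we conclude that $v_j<v_i$. □

*Proof of Lemma 3.* If there are no exchanges, then by Lemma 1 each product enters at most once, and we are done. Otherwise, the additions end at a full assortment. Put its products in $C$ shelf places and the remaining products in $n-C$ stockroom places. At each exchange, let the two products trade places.

By Lemma 2, the successive occupants of a shelf place have strictly decreasing weights, and those of a stockroom place have strictly increasing weights. So no product returns to a place it has left.

Suppose that a product enters $e$ times. Then it has $e$ stays on the shelf, counting its initial stay if it entered by an addition. These stays are in different places, so $e\le C$. They are separated by $e-1$ stays in the stockroom, also in different places, so $e-1\le n-C$.

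Finally, rank the products from $1$ to $n$ by nondecreasing weight. Each exchange strictly lowers the sum of the ranks on the shelf. The largest and smallest possible values of this sum differ by $C(n-C)$, which bounds the number of exchanges. □

### B. Proofs for Section 4.2

*Proof of Theorem 1.* We show that ADXOpt follows a greedy run to a local optimum, and that a local optimum is global.

*The cap does not interfere.* Suppose that the assortments $S^0,\dots,S^t$ visited so far form a greedy run, as they do when $t=0$. Some product is available. This is clear for $t=0$. For $t\ge1$, the set $S^t$ is nonempty because $z_t>0$, and by Lemma 3 each of its members has been removed at most $b-1$ times.

If $S^t$ is not a local optimum, extend the run by one greedy step, to $S'$. Apply Lemma 3 to the extended run. A product that enters at this last step has entered, and hence been removed, at most $b-1$ times before, so it is available. Thus ADXOpt may move to $S'$. Its options are a subset of the unrestricted ones and include this best one, so whichever step it takes is a greedy step.

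By induction, ADXOpt follows a greedy run and stops only at a local optimum. By Lemmas 1 and 3, it performs at most $C$ additions, $C(n-C)$ exchanges, and $C$ deletions. Each iteration evaluates $O(nC)$ assortments, for a total of $O(n^2C^2)$.

*A local optimum is global.* Let $S$ be a local optimum and let $z=R(S)$. Applying (1) to deletions, exchanges, and additions gives, for all $i\in S$ and $j\notin S$,

$$h_i(z)\ge0,\qquad h_j(z)\le h_i(z),\qquad\text{and}\qquad h_j(z)\le0\ \text{ if } S \text{ is not full}.$$

For every feasible $T$, it follows that

$$\sum_{j\in T\setminus S}h_j(z)\le\sum_{i\in S\setminus T}h_i(z).$$

Indeed, if $S$ is not full, the left side is at most $0$ and the right side is at least $0$. If $S$ is full, then $|T\setminus S|\le|S\setminus T|$, so each term on the left can be matched with a distinct term on the right that is at least as large, and the unmatched terms are nonnegative. By (1), $R(T)\le R(S)$. □
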